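# The effective sample size for edge selection in tensor graphical models with a long unstructured way

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective sample size for one way of a tensor normal graphical model is usually taken to be the number of fibers in that way. We ask what number governs edge selection when another way has no known structure and is too long to be estimated. The answer is the number of fibers times a factor $e$, which we express through the cube of the Marchenko–Pastur density of the long way. Unless that way is asymptotically white, $e$ is smaller than one and larger than the factor attained by existing variance-corrected tests. We construct a polynomial-time estimator of the partial correlations that comes arbitrarily close to $e$ without knowing the spectrum. Matching lower bounds give the optimal local power of an edge test and the exact threshold for recovering a sparse graph. The results apply even to a single observed matrix.

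*Keywords:* Effective sample size; Gaussian graphical model; Marchenko–Pastur law; Sparsistency; Tensor normal distribution

## 1. Introduction

Tensor data are often unbalanced. An expression study may record hundreds of genes at a few times and under a few conditions, with very few replicates. A sparse graph is plausible for the times, while the dependence among the genes may be dense. That dependence affects how well the graph of the times can be learned.

He, Yin, Li and Wang [7] studied $N$ independent normal tensors with dimensions $m_1,\ldots,m_K$ and $m=\prod_k m_k$ entries. They noted that the $N_k=Nm/m_k$ fibers of way $k$ become independent once the other ways are whitened. They called $N_k$ the effective sample size and used it to calibrate Fisher's $z$-test for an edge. However, their Model 2 has a way of length 500 with only 360 fibers, and their yeast data have 404 genes with only 96 fibers. Without sparsity, such a way cannot be whitened. What is then the effective sample size for selecting the edges of the other ways?

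Earlier work gives rates, or constants for particular procedures. Zhou [22] and Lyu et al. [11] obtained rates for sparse factors. Xia and Li [21] tested edges after whitening by an accurate estimate. Chen and Liu [3] avoided whitening and corrected the variance instead. This multiplies the sample size by
$$(\operatorname{tr}\Sigma_K)^2/(m_K\operatorname{tr}\Sigma_K^2),\tag{1}$$
where $\Sigma_K$ is the covariance of the long way; see also Efron [4] and McCormack and Hoff [13]. Franks et al. [5] and He and Cheng [6] studied maximum likelihood for unrestricted factors. For matrices, [5] shows that the worst-case sample size for way 1 is $N\min(m_2,Nm_1)$, up to logarithms. Hoff [8] showed that tests invariant under all linear maps of the long way are trivial once its length reaches its number of fibers. We know of no work that finds the best possible replacement for (1) at a given spectrum.

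We show that it is
$$e=\frac1{3\gamma}\Big\{1-(1-\gamma)_+^3+4\pi^2\int_0^\infty x^2f(x)^3\,dx\Big\}.\tag{2}$$
Here $\gamma=\lim m_K/N_K$, and $f$ is the limiting eigenvalue density defined in Section 3. A bounded-degree graph on way 1 can be recovered when its partial correlations exceed
$$(2+\sqrt2)\sqrt{\log m_1/(eN_1)}$$
by any fixed factor greater than one. Below this level, every procedure makes a diverging expected number of errors in the worst case.

Several ingredients come from other problems. The optimal weights are the Ledoit–Péché shrinker for a precision matrix [10], which goes back to Stein [19]. Cubic integrals appear in Voiculescu's free Fisher information [20] and in matrix denoising [12], where Semerjian [17] used polynomial approximation. Our pilot estimator is a version of CLIME [2], and the correction step follows the idea of debiasing [9]. The form of the selection constant is familiar from the Gaussian sequence model [1].

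Section 2 gives the setting and Section 3 studies $e$. Section 4 describes the estimator, Section 5 states the statistical results, and Section 6 works out an example. The main proofs are in the Appendix.

## 2. Tensor normal data with one long way

Let the $N$ tensors be independent, centered and normal, with covariance $\Sigma_K\otimes\cdots\otimes\Sigma_1$, and put $\Omega_k=\Sigma_k^{-1}$. The number $K\ge2$ is fixed. Way $K$ is long, and way 1 is the target. Its partial correlations and their Fisher transforms are
$$\rho_{ij}=-\frac{\Omega_1(i,j)}{\sqrt{\Omega_1(i,i)\Omega_1(j,j)}},\qquad \theta_{ij}=\operatorname{artanh}\rho_{ij}.$$
Write
$$p=m_K,\qquad n=Nm/p,\qquad r=n/m_1,\qquad m_*=\max_{k<K}m_k,$$
so that $N_1=pr$. Placing the $K$-mode unfoldings side by side gives the $p\times n$ matrix
$$X=A^{1/2}ZB^{1/2},\qquad A=\Sigma_K,\qquad B=I_N\otimes\Sigma_{K-1}\otimes\cdots\otimes\Sigma_1,$$
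where $Z$ has independent standard normal entries. We write $\Omega=B^{-1}=\Omega_-\otimes\Omega_1$.

Limits are taken as $n\to\infty$, under the following conditions with fixed $\tau>1$ and $d\ge1$.

- **(C1)** $p/n\to\gamma\in(0,\infty)$, and the eigenvalue distribution of $A$ converges to a law $H$.
- **(C2)** The eigenvalues of every $\Sigma_k$ lie in $[1/\tau,\tau]$.
- **(C3)** The graphs of $\Omega_1,\ldots,\Omega_{K-1}$ have maximum degree at most $d$.
- **(C4)** $m_*\le n^{1/5}m_1$.

The eigenvectors of $A$ are arbitrary, and $N$ may equal one. Condition (C4) is automatic if $K=2$, if way 1 is the largest sparse way, or if the sparse ways have fixed dimensions.

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, $\|M\|_1$ for the largest absolute column sum, and $|M|_\infty$ for the largest absolute entry. The trace divided by the order is $\langle M\rangle$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-q})$ for every $q$.

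## 3. The efficiency factor

The eigenvalue distribution of the $n\times n$ matrix $Z^TAZ/n$ converges almost surely to a law $F$. Its Stieltjes transform $s(z)=\int(x-z)^{-1}dF(x)$ satisfies [18]
$$z=-\frac1{s(z)}+\gamma\int\frac{t\,dH(t)}{1+ts(z)},\qquad \operatorname{Im}z>0.\tag{3}$$
The law $F$ has mass $(1-\gamma)_+$ at zero and a density $f$ on $(0,\infty)$. This defines $e$ in (2).

Let $\mu_l$ and $h_l$ be the moments of $F$ and $H$. For an integer $L\ge1$, define a vector $\kappa$, a matrix $V$ and a number $e_L$ by
$$\kappa_l=\sum_{j=1}^l\mu_j\mu_{l-j},\qquad V_{ll'}=\mu_{l+l'}-\mu_l\mu_{l'}\quad(1\le l,l'\le L),\qquad e_L=\frac{\kappa^TV^{-1}\kappa}{\gamma}.\tag{4}$$
The matrix $V$ is invertible because $F$ has infinite support. We shall see that $e_L$ is the efficiency obtained from a polynomial of degree $L$ in the Gram matrix of the data.

**Theorem 1** (*Efficiency factor*). *The sequence $e_L$ is nondecreasing, and $0\le e-e_L\le C/L$ with $C$ depending only on $\gamma$ and $\tau$. If $H$ is a point mass, then $e_1=e=1$. Otherwise*
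$$h_1^2/h_2=e_1<e_2\le e<1.$$

The number $e_1$ is the limit of (1). Thus a quadratic polynomial already improves on the variance correction for every nondegenerate $H$. The bound $C/L$ allows $L$ to be chosen without knowing $H$.

## 4. Estimation

We correct a pilot estimate of $\Omega$ using data independent of it. Ordinary sample splitting is unavailable, since the rows of $X$ are dependent and there may be only one replicate. A projection removes this difficulty. Let $X_1$ consist of the first $p_1=\lceil n^{3/4}\rceil$ rows of $X$, let $X_2$ contain the rest, and put $n'=n-p_1$.

**Lemma 1.** *Let $P$ be an $n\times n'$ matrix of full rank, determined by $X_1$, with $X_1P=0$. Then*
$$X_2P=A'^{1/2}Z'(P^TBP)^{1/2},\qquad A'=A_{22}-A_{21}A_{11}^{-1}A_{12},$$
*where $Z'$ is standard normal and independent of $X_1$. The matrix $A'$ satisfies (C1) and (C2) with the same $H$.*

**Proof.** The residual $X_2-A_{21}A_{11}^{-1}X_1$ is independent of $X_1$, with row covariance $A'$ and column covariance $B$. Its product with $P$ is $X_2P$. The last claim follows by interlacing, since $A'^{-1}$ is a principal submatrix of $A^{-1}$ and $p_1=o(p)$. □

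For a symmetric matrix $G$, let $\hat\kappa$ and $\hat V$ be given by (4) with $\mu_l$ replaced by $\langle G^l\rangle$. Define
$$q(G)=\hat\kappa^T\hat V^{-1}\hat\kappa,\qquad \hat c=\frac{\hat V^{-1}\hat\kappa}{q(G)},\qquad M(G)=\sum_{l=1}^L\hat c_l\big(G^l-\langle G^l\rangle I\big).$$
Neither $q$ nor $M$ changes when $G$ is multiplied by a positive constant. Moreover,
$$\hat c^T\hat\kappa=1,\qquad\langle M(G)\rangle=0,\qquad\langle M(G)^2\rangle=1/q(G).\tag{5}$$

**Algorithm 1.** Fix $L$. Put $\lambda=\{m_*/(p_1n)\}^{1/2}\log n$ and $\delta=\lambda\log n$.

1. For each $k<K$, let $S_k$ be the average outer product of the way-$k$ fibers in $X_1$.
2. For each $i$, minimize $\|\mathbf b\|_1$ subject to $|S_k\mathbf b-\mathbf e_i|_\infty\le\lambda$. Collect the solutions as columns and set entries of absolute value at most $\delta$ to zero. Average the matrix with its transpose to obtain $\tilde\Omega_k$.
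3. Form $\tilde\Omega=I_N\otimes\tilde\Omega_{K-1}\otimes\cdots\otimes\tilde\Omega_1=\tilde\Omega_-\otimes\tilde\Omega_1$. Using $X_1$ only, choose $P$ with $X_1P=0$ and $P^T\tilde\Omega^{-1}P=I_{n'}$.
4. Compute $G=P^TX_2^TX_2P/n'$ and $\hat\Omega=\tilde\Omega-PM(G)P^T$.
5. With $E_{ij}=(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)/2$, set
$$\hat\Omega_1(i,j)=r^{-1}\operatorname{tr}\{(\tilde\Omega_-^{-1}\otimes E_{ij})\hat\Omega\}.$$
6. Output the Fisher transforms $\hat\theta_{ij}$ computed from $\hat\Omega_1$, and the estimated effective sample size $\hat N_1=nr\,q(G)$.

An output is set to zero if a step needed for it is undefined.

## 5. Asymptotic results

Conditions (C1)–(C4) are assumed throughout this section. The first result says that Fisher's $z$-test is valid with sample size $\hat N_1$.

**Theorem 2** (*Asymptotic normality*). *Fix $L$.*

(i) *For every $\eta>0$, $|\hat N_1/N_1-e_L|\le\eta$ with overwhelming probability.*

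(ii) *For every sequence of pairs $i\ne j$, $\hat N_1^{1/2}(\hat\theta_{ij}-\theta_{ij})\to_d N(0,1)$.*

(iii) *If $m_1\to\infty$, then for every fixed $x>0$,*
$$\max_{i<j}\Pr\big\{\sqrt{e_LN_1}\,|\hat\theta_{ij}-\theta_{ij}|>x\sqrt{\log m_1}\big\}\le m_1^{-x^2/2+o(1)}.$$

The theorem holds along every sequence of parameters satisfying the conditions, so it is uniform over the classes below.

Next, prescribe for each $n$ the eigenvalues of $A$, and let $\mathscr A$ be the set of symmetric matrices with these eigenvalues. Our lower bounds hold even for procedures that know $\mathscr A$ and $\Omega_2,\ldots,\Omega_{K-1}$.

Let $\Omega_1^0$ satisfy $\Omega_1^0(i,j)=0$. Let $\mathbf u$ and $\mathbf v$ be columns $i$ and $j$ of $(\Omega_1^0)^{1/2}$, scaled to unit length. They are orthogonal. Consider the alternatives
$$\Omega_1^t=(\Omega_1^0)^{1/2}\exp\{-t(\mathbf u\mathbf v^T+\mathbf v\mathbf u^T)\}(\Omega_1^0)^{1/2}.\tag{6}$$
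They have $\theta_{ij}=t$. Their degrees stay bounded, because only entries indexed by $i$, $j$ and their neighbors change.

**Theorem 3** (*Optimal power*). *Let $0<\alpha<1$, $h>0$ and $t=h/\sqrt{eN_1}$. If tests $\psi$ satisfy $\limsup_n\sup_{A\in\mathscr A}\mathrm E_{0,A}\psi\le\alpha$, then*
$$\limsup_n\inf_{A\in\mathscr A}\mathrm E_{t,A}\psi\le\Phi(h-z_\alpha),$$
*where $z_\alpha$ is the upper normal quantile. The test that rejects when $\hat N_1^{1/2}\hat\theta_{ij}>z_\alpha$ has limiting level $\alpha$ and limiting power $\Phi(h\sqrt{e_L/e}-z_\alpha)$, uniformly over $\mathscr A$.*

For $c>0$ and $0<\beta\le1$, let $\mathscr P(c,\beta)$ consist of the parameters with $A\in\mathscr A$ whose first graph has at most $dm_1^\beta$ edges, each satisfying
$$|\rho_{ij}|\ge c\sqrt{\log m_1/(eN_1)}.$$
Let FP and FN count the falsely selected and the missed edges of that graph.

**Theorem 4** (*Sharp sparsistency threshold*). *Suppose that $m_1\to\infty$.*

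(i) *If $c>2+\sqrt{2\beta}$, take $L$ sufficiently large and $\eta>0$ sufficiently small, both fixed. The rule that selects the pairs with $\hat N_1^{1/2}|\hat\theta_{ij}|>(2+\eta)\sqrt{\log m_1}$ satisfies*
$$\sup_{\mathscr P(c,\beta)}\mathrm E(\mathrm{FP}+\mathrm{FN})\to0.$$

(ii) *If $c<2+\sqrt{2\beta}$, this supremum tends to infinity for every selection rule.*

When $A$ is known, whitening reduces the problem to $A=I$, where $e=1$. So not knowing the eigenvectors of the long way costs exactly the fraction $1-e$ of the fibers, for testing and for selection alike.

## 6. A closed-form example

Let $H$ be the law of the reciprocal of a Marchenko–Pastur variable with mean one and ratio $\nu\in(0,1)$. This is the limiting spectrum of an inverse Wishart matrix. The Appendix shows that
$$e_1=1-\nu,\qquad e=1-\frac{\nu\gamma}{\nu+\gamma}.\tag{7}$$
Table 1 evaluates these formulas. Its last two columns use the dimensions of Model 2 and of the yeast data in [7]. The spectra are illustrative and were not fitted to data.

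**Table 1.** The fraction of $N_1$ retained by variance correction ($e_1$) and by an optimal procedure ($e$).

| $\nu$ | $e_1$ | $e$, $\gamma=1/2$ | $e$, $\gamma=500/360$ | $e$, $\gamma=404/96$ |
|---|---|---|---|---|
| 0.2 | 0.80 | 0.86 | 0.83 | 0.81 |
| 0.5 | 0.50 | 0.75 | 0.63 | 0.55 |
| 0.8 | 0.20 | 0.69 | 0.49 | 0.33 |

At fixed $\gamma$, the ratio $e/e_1$ tends to infinity as $\nu\to1$. The gain over variance correction is therefore unbounded.

## 7. Conclusions and discussion

In the presence of a long unstructured way, the effective sample size for edge selection is $eNm/m_1$. The factor $e$ can be estimated and approached although the covariance of the long way cannot be estimated consistently.

The lower bounds use the freedom of the eigenvectors of $\Sigma_K$, and they do not apply when $\Omega_K$ is known to be sparse. The tuning in Algorithm 1 was chosen for the proofs, and we have not studied its finite-sample behavior. Arrays with two long unstructured ways and non-normal arrays are not covered.

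## Appendix

Constants $C$ and $c_0>0$ may change from line to line. We use the following concentration inequality [15, Theorem 5.17]. If $U$ is Haar distributed on $SO(n)$ and $\phi$ is $\ell$-Lipschitz in the Frobenius norm, then
$$\Pr\{|\phi(U)-\mathrm E\phi(U)|>x\}\le2\exp(-c_0nx^2/\ell^2).\tag{A.1}$$
Given its eigenvalues, an orthogonally invariant symmetric matrix is distributed as the conjugate of a diagonal matrix by such a $U$.

Put $b=\tau(2+\sqrt\gamma)^2$. The Gaussian bound $\Pr(\|Z\|>\sqrt n+\sqrt p+x)\le\exp(-x^2/2)$ shows that $\|Z^TAZ/n\|\le b$ with overwhelming probability, and that this norm has bounded moments. In particular, $F$ is supported in $[0,b]$.

We also need
$$\sup_{\operatorname{Im}z>0}|zs(z)|\le C(\gamma,\tau).\tag{A.2}$$
If $|s(z)|\ge2\tau$, then (3) gives $|zs(z)|\le1+2\gamma$. If $|z|\ge2b$, then $|zs(z)|\le2$. In the remaining case both factors are bounded. By Stieltjes inversion, $F$ therefore has a density on $(0,\infty)$ with $xf(x)\le C$.

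### Lemma 2 and its proof

Give $A$ the uniform prior on $\mathscr A$, obtained by Haar conjugation. Let $Y=A^{1/2}Z$, $G=Y^TY/n$, $W=Z^TZ/n$ and $\bar W=\mathrm E(W\mid Y)$. Set $\kappa_0=0$.

**Lemma 2.** *There is a nonincreasing $g:[0,b]\to[1/\tau,\tau]$ such that $w(x)=xg(x)$ satisfies*
$$\int\{w(x)-\gamma\}x^l\,dF(x)=\kappa_l,\qquad l\ge0.\tag{A.3}$$
*The matrix $\bar W$ is orthogonally invariant, commutes with $G$, and satisfies $\|\bar W\|\le\tau\|G\|$. For every $\eta>0$, with overwhelming probability,*
$$|\langle\bar W^2\rangle-\langle\bar W\rangle^2-\operatorname{Var}_F(w)|\le\eta.$$

**Proof.** Let $x_1,\ldots,x_p$ be the eigenvalues of $YY^T/n$. The function
$$\Lambda(x)=\log\mathrm E_A\exp\Big\{-\frac n2\sum_i x_iA^{-1}(i,i)\Big\}$$
is symmetric and convex. By invariance under sign changes, $\mathrm E(A^{-1}\mid Y)$ is diagonal in an eigenbasis of $YY^T$. Its diagonal entries are $-2\partial_i\Lambda/n\in[1/\tau,\tau]$.

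Symmetry and convexity give $(x_i-x_j)(\partial_i\Lambda-\partial_j\Lambda)\ge0$, with equal derivatives when $x_i=x_j$. Hence these entries are $g_n(x_i)$ for a nonincreasing function $g_n$ with values in $[1/\tau,\tau]$, which depends only on the eigenvalues. Since $W=Y^TA^{-1}Y/n$, we obtain $\bar W=Gg_n(G)$. This proves the three structural claims about $\bar W$.

Write $\partial_{ai}$ for differentiation in $Z(a,i)$. We have
$$\sum_aZ(a,j)\,\partial_{ai}G=\mathbf e_i\mathbf e_j^TG+G\mathbf e_j\mathbf e_i^T.$$
Gaussian integration by parts in $\sum_{a,i}Z(a,i)(ZG^l)(a,i)$ then yields
$$\mathrm E\langle WG^l\rangle=\frac{p+l}{n}\mathrm E\langle G^l\rangle+\sum_{j=1}^l\mathrm E\big[\langle G^j\rangle\langle G^{l-j}\rangle\big]\longrightarrow\gamma\mu_l+\kappa_l.$$
The joint law of $(W,G)$ is the same for all $A\in\mathscr A$. For fixed $A$, both $\langle G^l\rangle$ and $\langle WG^l\rangle$ are polynomials of fixed degree in $Z$, with variance $O(n^{-2})$ by the Poincaré inequality. By Gaussian hypercontractivity, all their centered $L^q$ norms are $O(n^{-1})$. Jensen's inequality transfers these bounds to $\langle\bar WG^l\rangle=\mathrm E(\langle WG^l\rangle\mid Y)$.

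Thus, for fixed $J$, the following event $\mathcal E_{n,J}$ has overwhelming probability: $\|G\|\le b$, and both $\langle G^l\rangle$ and $\langle\bar WG^l\rangle$ are within $1/J$ of their limits for all $l\le J$.

Take any sequence of outcomes in $\mathcal E_{n_J,J}$ with $n_J\ge J\to\infty$. Along it the eigenvalue distribution of $G$ tends to $F$. By Helly's theorem, a subsequence of the $g_n$ converges pointwise to a nonincreasing $g$. If $x_n\to x$, and $x$ is zero or a continuity point of $g$, then $x_ng_n(x_n)\to xg(x)$. This covers $F$-almost every $x$, since $F$ has no positive atoms. The extended continuous mapping theorem gives
$$\langle\bar WG^l\rangle\to\int wx^l\,dF,\qquad\langle\bar W^2\rangle\to\int w^2\,dF.$$
The first limit proves (A.3), which determines $w$ in $L^2(F)$ because polynomials are dense. The second limit is therefore the same for all such subsequences. Consequently the asserted bound holds on $\mathcal E_{n,J}$ for some fixed $J$ and all large $n$. □

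### Proof of Theorem 1

Put $\xi=w-\gamma$, which has mean zero under $F$. By (A.3), $\gamma e_L$ is the squared norm of the projection of $\xi$ onto the polynomials of degree at most $L$. Hence $e_L$ is nondecreasing, and
$$\int\xi^2dF-\gamma e_L=\min_{\deg\phi\le L}\int(w-\phi)^2dF.$$
The function $u\mapsto g(b(1+\cos u)/2)$ is monotone and bounded on $[0,\pi]$, so its $j$th cosine coefficient is $O(1/j)$. Truncating the series gives a polynomial $g_L$ of degree at most $L-1$ with $\int_0^b(g-g_L)^2dx\le C/L$. Since $x^2f(x)\le C$, the choice $\phi=xg_L$ bounds the minimum by $C/L$.

We next show that
$$\operatorname{Var}_F(w)=\int\xi^2dF=\gamma e.\tag{A.4}$$
Let $\Psi(z)=-2zs(z)-1$. Multiply (A.3) by $z^{-l}$, sum over $l$, and continue analytically. This gives
$$\int\frac{z\,\xi(x)}{z-x}\,dF(x)=\frac{\Psi(z)^2-1}{4},\qquad z\notin[0,b].\tag{A.5}$$
For almost every $x>0$, the boundary value satisfies $\operatorname{Im}\Psi(x)=-2\pi xf(x)$. Taking imaginary parts in (A.5) shows that $\xi=\operatorname{Re}\Psi$ almost everywhere on $\{f>0\}$.

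By (A.2), $\Psi$ is bounded in the upper half-plane, and it is real on the negative axis. Along rays it tends to $1$ at infinity and to $2a-1$ at zero, where $a=(1-\gamma)_+$. Apply Cauchy's theorem to $\Psi(z)^3/z$ on upper half-annuli and take imaginary parts. Bounded convergence gives
$$\int_0^\infty\operatorname{Im}\{\Psi(x)^3\}\frac{dx}{x}=\pi\{(2a-1)^3-1\}.$$
The left side is $-6\pi\int_0^\infty\xi^2f\,dx+8\pi^3\int_0^\infty x^2f^3dx$. The atom at zero contributes $a\gamma^2=a(1-a)^2$ to $\int\xi^2dF$. Since
$$\frac{1-(2a-1)^3}{6}+a(1-a)^2=\frac{1-a^3}{3},$$
we obtain (A.4), and with it the bound on $e-e_L$.

Expanding (3) at infinity gives
$$\kappa_1=\gamma h_1,\quad\kappa_2=\gamma h_2+2\gamma^2h_1^2,\quad V_{11}=\gamma h_2,\quad V_{12}=\gamma h_3+2\gamma^2h_1h_2.$$
Thus $e_1=h_1^2/h_2$. Also, $e_2=e_1$ if and only if $\kappa_2V_{11}=\kappa_1V_{12}$, that is, $h_2^2=h_1h_3$. This holds only for a point mass.

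Finally, Lemma 2 and (A.4) give
$$\mathrm E\langle(W-\bar W)^2\rangle=\mathrm E\langle W^2\rangle-\mathrm E\langle\bar W^2\rangle\to\gamma(1-e),$$
so $e\le1$. If $e=1$, then $n^{-1}\mathrm E\|[W,G]\|_F^2\to0$, because the commutator $[\bar W,G]$ vanishes.

To compute this expectation, take $A=\operatorname{diag}(t_i)$ and put $W_i=\mathbf z_i\mathbf z_i^T/n$, where $\mathbf z_i^T$ is row $i$ of $Z$. Then $[W,G]=\sum_{i<j}(t_j-t_i)[W_i,W_j]$. The summands are orthogonal in $L^2$, since $\mathrm EW_i$ is a multiple of $I$, and $\mathrm E\|[W_i,W_j]\|_F^2\sim2/n$. Hence
$$n^{-1}\mathrm E\|[W,G]\|_F^2\to2\gamma^2(h_2-h_1^2).$$
So $e=1$ forces $H$ to be a point mass. □

### Lemma 3 and its proof

The next argument adapts the eigenfunction method of Meckes [14] to exponential moments.

**Lemma 3.** *Let $D$ and $M_0$ be fixed traceless symmetric matrices of order $n$, with $\|M_0\|\le C$. Let $M=UM_0U^T$ with $U$ Haar, and let $S=\operatorname{tr}(DM)$. For real $t$,*
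$$\log\mathrm E\exp(tS)=\frac{t^2\|D\|_F^2}{n}\big\{\langle M_0^2\rangle+O(\varepsilon_t)\big\},\qquad\varepsilon_t=n^{-1/2}+\frac{|t|\|D\|}{n}.$$

**Proof.** Let $\nabla_{ab}$ denote differentiation along rotations of $M$ in the coordinate plane $(a,b)$, and put $R=\|[D,M]\|_F$. Direct calculation gives
$$\sum_{a<b}\nabla_{ab}^2S=-2nS,\qquad\sum_{a<b}(\nabla_{ab}S)^2=2R^2.$$
Let $\mathrm E_t$ refer to the law tilted by $\exp(tS)$. Integration by parts gives
$$\frac{d}{dt}\log\mathrm E\exp(tS)=\mathrm E_tS=\frac tn\mathrm E_tR^2.\tag{A.6}$$
Since $\mathrm ES=0$ and $R\le C\|D\|_F$, the relative entropy of the tilted law is at most $t\mathrm E_tS\le Ct^2\|D\|_F^2/n$.

The function $R$ is $C\|D\|$-Lipschitz in $U$. So (A.1) gives $\mathrm E\exp\{c_0n(R-\mathrm ER)^2/\|D\|^2\}\le2$, and the entropy inequality yields
$$\mathrm E_t(R-\mathrm ER)^2\le\frac{C\|D\|^2}{n}\Big(1+\frac{t^2\|D\|_F^2}{n}\Big)\le C\|D\|_F^2\varepsilon_t^2.$$
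Using this at $t$ and at zero, we get $\mathrm E_tR^2=\mathrm ER^2+O(\|D\|_F^2\varepsilon_t)$.

Rotations act irreducibly on the traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2$. Together with (A.6), this gives
$$\mathrm ER^2=n\operatorname{Var}S=\frac{2n^2\langle M_0^2\rangle\|D\|_F^2}{(n-1)(n+2)}.$$
Integrating (A.6) completes the proof. □

### Lemma 4 and its proof

**Lemma 4.** *Let $G_0$ be a Haar conjugate of a fixed diagonal matrix of order $n'$ with entries in $[0,b]$, whose first $2L$ moments are sufficiently close to those of $F$. Let $\Delta$ and $D$ be fixed and symmetric, with $\|\Delta\|\le C\delta$, $\|D\|\le C$ and $\operatorname{rank}D\le2r$. Put $G=(I+\Delta)^{1/2}G_0(I+\Delta)^{1/2}$. With overwhelming probability, $q(G)=q(G_0)+O(\delta^2)$ and*
$$\frac1r\operatorname{tr}\big[D\{M(G)-M(G_0)-\Delta+\langle\Delta\rangle I\}\big]=O\Big(\delta^2+\frac{\delta\log n}{\sqrt{nr}}\Big).$$

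**Proof.** Note that $\delta\to0$ and $(\log n)/n=o(\delta)$. Dividing $I+\Delta$ by $1+\langle\Delta\rangle$ leaves $q(G)$ and $M(G)$ unchanged. It replaces $\Delta$ by a traceless matrix within $O(\delta^2)$ of $\Delta-\langle\Delta\rangle I$. We may therefore assume $\operatorname{tr}\Delta=0$.

For $l\le2L$, we have $\|G^l-G_0^l-R_l\|=O(\delta^2)$, where
$$R_l=\tfrac12(\Delta G_0^l+G_0^l\Delta)+\sum_{j=1}^{l-1}G_0^j\Delta G_0^{l-j}.$$
The linear map $\Delta\mapsto\mathrm ER_l$ on symmetric matrices commutes with rotations. By Schur's lemma, it is scalar on the traceless ones. Its total trace is $n'^2\hat\kappa_l(G_0)/2+O(n)$, and its eigenvalue on $I$ is $O(1)$. Hence
$$\mathrm ER_l=\{\hat\kappa_l(G_0)+O(1/n)\}\Delta.$$
For any $D'$, the function $\operatorname{tr}(D'R_l)$ is $C\delta\|D'\|_F$-Lipschitz in $U$. Apply (A.1) with $D'=I$ and with $D'=D$. With overwhelming probability,
$$\langle G^l\rangle-\langle G_0^l\rangle=O(\delta^2),\qquad\operatorname{tr}(DR_l)=\hat\kappa_l(G_0)\operatorname{tr}(D\Delta)+O\big(r\delta^2+\delta\sqrt{r/n}\,\log n\big).$$
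Both $q$ and $\hat c$ are smooth functions of the moments near those of $F$, so they change by $O(\delta^2)$. Multiply the second relation by $\hat c_l(G_0)$, sum over $l\le L$, and use $\hat c^T\hat\kappa=1$. □

### Proof of Theorem 2

All bounds below hold with overwhelming probability, uniformly in $(i,j)$. Put $\epsilon=p_1/n$. By (C4) and $m_*\le n$,
$$\sqrt{N_1}\,\delta^2=O(n^{-3/20}\log^4n),\qquad\sqrt{N_1}\,\epsilon\delta=O(n^{-1/40}\log^2n),\qquad\delta\log n\to0.\tag{A.7}$$

**Part a: the pilot.** We have $\mathrm ES_k=c_k\Sigma_k$, with $c_k$ bounded above and away from zero. Rename $c_k\Sigma_k$ as $\Sigma_k$. This leaves $\theta_{ij}$ unchanged. The compensating scalar in $A$ can be ignored, because $q$ and $M$ are scale invariant.

For $0<x\le1$, the Hanson–Wright inequality [16] gives
$$\Pr(|S_k-\Sigma_k|_\infty>x)\le2m_k^2\exp(-c_0x^2p_1n/m_k).$$
Hence $|S_k-\Sigma_k|_\infty\le\lambda/\log^{1/4}n$. Since $\|\Omega_k\|_1\le C$, the true column is feasible in Step 2. The solution thus satisfies $\|\mathbf b\|_1\le C$ and
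$$|\mathbf b-\Omega_k\mathbf e_i|_\infty\le\|\Omega_k\|_1|\Sigma_k\mathbf b-\mathbf e_i|_\infty\le C\lambda.$$
Thresholding removes every false entry, so $\|\tilde\Omega_k-\Omega_k\|_1\le C\delta$. This norm is multiplicative over Kronecker products. Therefore $E=\tilde\Omega-\Omega$ satisfies $\|E\|\le\|E\|_1\le C\delta$.

The definition of $P$ gives
$$PP^T=\tilde\Omega-\tilde\Omega J\tilde\Omega,\qquad J=X_1^T(X_1\tilde\Omega X_1^T)^{-1}X_1.$$
As $\tilde\Omega\succeq\Omega/2$, we have $0\preceq J\preceq2B^{1/2}\Pi B^{1/2}$, where $\Pi$ projects onto the row space of $X_1\Omega^{1/2}$. That space is uniformly distributed and has dimension $p_1$. Chi-square tail bounds show that all diagonal entries of $J$ are $O(\epsilon)$. Since $J$ is positive semidefinite with bounded norm,
$$|J|_\infty+|J^2|_\infty\le C\epsilon,\qquad|JE|_\infty+|JEJ|_\infty\le C\epsilon\delta.\tag{A.8}$$

**Part b: removal of the pilot error.** By Lemma 1, $G=(I+\Delta)^{1/2}G_0(I+\Delta)^{1/2}$, where
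$$\Delta=P^T(B-\tilde\Omega^{-1})P,\qquad G_0=Z'^TA'Z'/n'.$$
Here $\|\Delta\|\le C\delta$, and $G_0$ is orthogonally invariant and independent of $X_1$. Its moments concentrate at those of $F$, as in Lemma 2. Thus $q(G_0)$ is within any fixed distance of $\gamma e_L$. Condition on $X_1$ and on the eigenvalues of $G_0$. Lemma 4 now proves (i).

Put $T_{ij}=\tilde\Omega_-^{-1}\otimes E_{ij}$ and $\zeta_{ij}=r^{-1}\operatorname{tr}\{P^TT_{ij}PM(G_0)\}$. Lemma 4 and (A.7) give
$$\hat\Omega_1(i,j)=r^{-1}\operatorname{tr}\big[T_{ij}\{\tilde\Omega-P\Delta P^T+\langle\Delta\rangle PP^T\}\big]-\zeta_{ij}+o(N_1^{-1/2}).$$
We also have the exact identity
$$P\Delta P^T=(I-\tilde\Omega J)(E+EBE)(I-J\tilde\Omega).$$
The part containing $EBE$ contributes $O(\delta^2)$, because $T_{ij}$ has bounded norm and rank at most $2r$. The absolute entries of
$$T_{ij}\tilde\Omega=I_r\otimes E_{ij}\tilde\Omega_1\quad\text{and}\quad\tilde\Omega T_{ij}\tilde\Omega=\tilde\Omega_-\otimes\tilde\Omega_1E_{ij}\tilde\Omega_1$$
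sum to $O(r)$. By (A.8), each remaining term containing $J$ contributes $O(\epsilon\delta)$. It follows that
$$\hat\Omega_1(i,j)=a_n\Omega_1(i,j)-\zeta_{ij}+o(N_1^{-1/2}),\tag{A.9}$$
where $a_n=\langle\tilde\Omega_-^{-1}\Omega_-\rangle+\langle\Delta\rangle=1+O(\delta)$ does not depend on $(i,j)$.

**Part c: the leading term.** By (A.1), $\zeta_{ij}=O(N_1^{-1/2}\log n)$. Let $Q$ be minus the symmetric gradient of $\theta_{ij}$ as a function of $\Omega_1$. It is supported on $\{i,j\}^2$. After scaling that block of $\Omega_1$ to unit diagonal, the corresponding block of $Q$ is
$$\frac1{2(1-\rho_{ij}^2)}\begin{pmatrix}\rho_{ij}&1\\1&\rho_{ij}\end{pmatrix}.$$
Consequently $\operatorname{tr}(Q\Omega_1)=0$ and $\operatorname{tr}\{(Q\Omega_1)^2\}=1/2$. Since $\theta_{ij}$ is scale invariant, (A.9) and Taylor's formula give
$$\hat\theta_{ij}-\theta_{ij}=\frac{\operatorname{tr}\{DM(G_0)\}}{a_nr}+o(N_1^{-1/2}),\qquad D=P^T(\tilde\Omega_-^{-1}\otimes Q)P.$$
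By (A.8), the matrix $(\tilde\Omega_-^{-1}\otimes Q)PP^T$ differs from $I_r\otimes Q\tilde\Omega_1$ by a matrix with at most $2r$ nonzero rows, each of length $O(\sqrt\epsilon)$. Hence $\operatorname{tr}D=o(r)$, and the traceless part of $D$ has squared Frobenius norm $r/2+o(r)$.

Let $S$ be the leading term multiplied by $\sqrt{e_LN_1}$. By Lemma 3 and (5), its conditional moment generating function satisfies
$$\log\mathrm E\exp(uS)=\frac{u^2}{2}\Big\{\frac{\gamma e_L}{q(G_0)}+o(1)\Big\},\qquad|u|\le\log n.$$
Fixed values of $u$, together with (i), prove (ii). Markov's inequality with $u=\pm x\sqrt{\log m_1}$ proves (iii). The exceptional events are negligible there because $m_1\le n$. □

### Proof of Theorem 3

The claims about our test follow from Theorem 2, with larger $d$ and $\tau$ if necessary.

For the bound, give $A$ the uniform prior on $\mathscr A$. Let $\omega(h)$ be the average rejection probability of $\psi$ at $t=h/\sqrt{eN_1}$. Put $D=I_r\otimes(\mathbf u\mathbf v^T+\mathbf v\mathbf u^T)$, so that $\operatorname{tr}D=0$ and $\|D\|_F^2=2r$. At parameter $t$, the matrix
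$$Y=X(\Omega_-\otimes\Omega_1^0)^{1/2}\exp(-tD/2)$$
has the law considered in Lemma 2.

The determinant in (6) is constant, so the score for $t$ given $A$ is $\operatorname{tr}(DY^TA^{-1}Y)/2$. The score of the mixture is its conditional expectation given $Y$. Thus
$$\omega'(h)=\mathrm E(\psi S),\qquad S=\frac{n\operatorname{tr}(D\bar W)}{2\sqrt{eN_1}},$$
and the law of $S$ does not depend on $h$.

Lemmas 2 and 3 and (A.4) show that $S\to_dN(0,1)$. The variance formula in the proof of Lemma 3 gives $\mathrm ES^2\le C$. Moreover, for every $\sigma>1$ there is an event $\mathcal E$ of overwhelming probability such that, for large $n$,
$$\mathrm E\{\exp(uS)1_{\mathcal E}\}\le\exp(\sigma^2u^2/2),\qquad|u|\le\log n.\tag{A.10}$$

For every real $x$,
$$\omega'\le x\omega+\mathrm E(S-x)_+.\tag{A.11}$$
The last expectation converges to its standard normal value uniformly in $x$. Taking $x=-\Phi^{-1}(\omega)$ gives $\omega'\le\Phi'(\Phi^{-1}(\omega))+o(1)$. Hence $(\Phi^{-1}\circ\omega)'\le1+o(1)$, uniformly while $\omega$ lies in a compact subset of $(0,1)$. Since $\limsup\omega(0)\le\alpha$, integration gives $\limsup\omega(h)\le\Phi(h-z_\alpha)$. The infimum over $\mathscr A$ is at most this average. □

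### Proof of Theorem 4

(i) Choose $L$ and $\eta$ so that $x=c\sqrt{e_L/e}-2-\eta>\sqrt{2\beta}$. Parts (i) and (iii) of Theorem 2, with $|\theta_{ij}|\ge|\rho_{ij}|$, give
$$\mathrm E\,\mathrm{FP}\le m_1^{2-(2+\eta)^2/2+o(1)},\qquad\mathrm E\,\mathrm{FN}\le m_1^{\beta-x^2/2+o(1)}.$$
Both bounds tend to zero.

(ii) We first extend the preceding proof to small error probabilities. Write $\omega=\exp(-y^2/2)$, and suppose that $1\le y\le3\sqrt{\log n}$. Use (A.11) with $x=\sigma y$. On $\mathcal E$, bound $(S-x)_+$ by $u^{-1}\exp\{u(S-x)\}$ with $u=y/\sigma$, and apply (A.10). Off $\mathcal E$, use $\mathrm E|S|1_{\mathcal E^c}\le n^{-5}\le\omega$. The same argument applies to $-S$. We obtain
$$|\omega'|\le\omega(\sigma y+\sigma+1),\qquad\text{so}\qquad|y'|\le\sigma+(\sigma+1)/y.$$

Suppose now that $\omega(0)\le\alpha_0$ and $1-\omega(h)\le\alpha_1$, where $\alpha_0,\alpha_1\ge n^{-4}$ both tend to zero. Split $[0,h]$ at a point where $\omega=1/2$. Apply the bound to $\psi$ on the first part and to $1-\psi$ on the second. As $\sigma>1$ is arbitrary,
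$$h\ge(1-o(1))\big\{\sqrt{2\log(1/\alpha_0)}+\sqrt{2\log(1/\alpha_1)}\big\}.\tag{A.12}$$

Take $\Omega_2,\ldots,\Omega_{K-1}$ to be identities, and define $t$ by $\tanh t=c\sqrt{\log m_1/(eN_1)}$. To each matching $\mathcal M$ with at most $s_0=\lceil m_1^\beta/4\rceil$ edges, associate
$$\Omega_1=\exp\Big(-2t\sum_{\{i,j\}\in\mathcal M}E_{ij}\Big).$$
For large $n$, these parameters belong to $\mathscr P(c,\beta)$. Adding a disjoint edge to $\mathcal M$ is a path of the form (6), with $h=(c+o(1))\sqrt{\log m_1}$.

Suppose that a rule has bounded worst-case risk along a subsequence. Choose $\mathcal M$ uniformly among matchings with $s_0-1$ edges, and choose a further disjoint edge $\{i,j\}$ uniformly. Given $\mathcal M$, this edge is uniform over at least $c_0m_1^2$ pairs. Given the enlarged matching, it is uniform over its $s_0$ edges.

The average probability of selecting this edge under $\mathcal M$ is therefore $O(m_1^{-2})$. The average probability of missing it under the enlarged matching is $O(m_1^{-\beta})$. By Markov's inequality, one choice of $\mathcal M$ and $\{i,j\}$ satisfies both bounds, with $A$ drawn from the prior. Apply (A.12) to the test that rejects when $\{i,j\}$ is selected. It gives $c\ge2+\sqrt{2\beta}$, a contradiction. □

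### Derivation of (7)

Here $h_1=(1-\nu)^{-1}$ and $h_2=(1-\nu)^{-3}$, which gives $e_1$. The Stieltjes transform $v(z)$ of the Marchenko–Pastur law with ratio $\nu$ satisfies $z=-1/v+1/(1+\nu v)$, and the integral in (3) equals $v(-s(z))$. Eliminating $v$ shows that $y=(1-\Psi)/2$ solves
$$(\gamma+\nu z)y^2-\gamma(\gamma+\nu z+1-z)y+\gamma^2=0.$$
Where $f>0$, the two roots are complex conjugates. Reading off their real part gives
$$w(x)=\gamma+\operatorname{Re}\Psi(x)=\frac{(1+a)x}{a+x},\qquad a=\gamma/\nu.$$
Since $\int w\,dF=\gamma$, we have $u:=\int x(a+x)^{-1}dF=\gamma/(1+a)$. Evaluating (A.5) at $z=-a$ gives
$$\gamma e=\int\xi w\,dF=(1+a)u(1-u)=\gamma(1-u),$$
which is (7). □
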